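\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{procedure}{Procedure}
\theoremstyle{remark}
\newtheorem{clm}{Claim}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf How Many Sales Can Regret-Proof Schedules Guarantee\\ under Negative Externalities?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller approaches, one at a time, the $n\ge2$ consumers of a connected social network. Each buys whichever of two products, $\Y$ and $\N$, is currently less common among her neighbors, and takes $\Y$ in a tie. The order is regret-proof if nobody wishes to switch at the end. Cao, Chen and Wang gave an algorithm that finds a regret-proof order selling at least $\max\{\tau/2,\sqrt{n+1}-1\}$ copies of $\N$, where $\tau$ is the vertex cover number. They asked whether a constant approximation is possible. With the same running time, we raise their guarantee to $\frac12\max\{\tau,\,n-\lfloor\tau^2/4\rfloor\}$. For $\tau\le(2-\varepsilon)\sqrt n$ this is linear in $n$, instead of about $\sqrt n$. The new guarantee is asymptotically best possible whenever $\tau\to\infty$ and $|\tau-2\sqrt n|/n^{1/4}\to\infty$. We also answer their question in the negative: the best regret-proof order can be approximated within $\sqrt{n+1}+1$, but approximating it within $(1-\varepsilon)\sqrt n$ is NP-hard for every fixed $\varepsilon\in(0,1)$.
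\end{abstract}

\section{Introduction}
Some goods are bought in order to stand out. A dress or a watch loses part of its appeal once the buyer's friends own the same one, and such a product is said to have {\em negative externalities}. What a consumer chooses then depends on which of her friends have chosen before her, so a seller can influence her sales through the order in which she approaches the market.

A choice that was right when it was made can be spoiled by later purchases. A seller who cares about repeat business will want an order after which every consumer is still content. This paper studies how many sales are compatible with that requirement when the seller promotes the product that consumers, other things being equal, like less.

\bigskip\noindent{\bf Motivation and related work}\quad
Chierichetti, Kleinberg and Panconesi \cite{ckp} formulated the problem of ordering decisions in a network whose members imitate each other. Cao, Chen and Wang \cite{ccw} introduced the counterpart for negative externalities, with a product $\Y$ that wins ties and a product $\N$ that loses them. In a connected network of $n\ge2$ consumers, they showed how to obtain $n/2$ decisions of $\Y$, even without regret, and how to obtain $n/3$ decisions of $\N$ if regret is allowed. Both fractions are tight. For the remaining case they proved the following \cite[Theorem 3.6]{ccw}: a regret-proof schedule with at least
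\begin{equation}\label{old}
\max\{\sqrt{n+1}-1,\ (n-\alpha)/2\}
\end{equation}
decisions of $\N$ can be found in $O(mn^2)$ time, where $m$ is the number of links and $\alpha$ is the independence number. They left open whether regret-proofness can be combined with a constant approximation of the sales of $\N$. We know of no later improvement of (\ref{old}), and of no answer to this question.

The underlying static game is an anti-coordination game \cite{b07}. Its equilibria can be computed in polynomial time \cite{kpr,qiu}. For symmetric payoffs, Kun, Powers and Reyzin \cite{kpr} proved that the existence of a strict equilibrium is NP-complete. Bhattacharya et al.\ \cite{bkmx} showed that the best equilibrium revenue is hard to approximate in a pricing model with negative externalities. In our setting each consumer decides only once, and the equilibrium has to be the result of these single decisions.

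\bigskip\noindent{\bf Model formulation}\quad
We use the model of \cite{ccw}. A {\em network} is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes (consumers) and $m$ links. A {\em cover} of a set of links is a set of nodes meeting all of them. The smallest size of a cover of $E$ is the {\em vertex cover number} $\tau=n-\alpha$.

\medskip\noindent{\em Rebels.}\quad When her turn comes, a consumer chooses $\N$ if strictly more of her neighbors hold $\Y$ than hold $\N$. Otherwise she chooses $\Y$.

\medskip\noindent{\em Scheduling.}\quad A {\em schedule} is a linear order of $V$. Initially nobody holds a product, and the consumers decide in this order. The resulting decisions are the {\em outcome} of the schedule.

\medskip\noindent{\em Equilibrium.}\quad A schedule is {\em regret-proof} if every consumer, asked again after all others have decided, would repeat her decision. Let $\opt(G)$ be the largest number of $\N$ decisions in a regret-proof schedule for $G$. For $1\le\tau<n$, let $f(n,\tau)$ be the minimum of $\opt(G)$ over networks with $n$ nodes and vertex cover number $\tau$.

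\bigskip\noindent{\bf Results and contribution}\quad
Our main result (Theorem \ref{main}) is an $O(mn^2)$-time algorithm that finds a regret-proof schedule with at least
\begin{equation}\label{new}
g(n,\tau):=\frac12\max\Big\{\tau,\ n-\Big\lfloor\frac{\tau^2}4\Big\rfloor\Big\}
\end{equation}
decisions of $\N$. The algorithm does not need to know $\tau$. Bound (\ref{new}) implies (\ref{old}), since $g=g(n,\tau)$ satisfies $n\le2g+\tau^2/4\le2g+g^2$. It is strictly larger whenever $\tau<2\sqrt{n+1}-2$. For $\tau\le(2-\varepsilon)\sqrt n$ it is at least $\varepsilon n/4$, whereas (\ref{old}) is less than $\sqrt n$.

We complement this with matching limits. We show that $f(n,\tau)=(1+o(1))\,g(n,\tau)$ whenever $\tau\to\infty$ and $|\tau-2\sqrt n|/n^{1/4}\to\infty$ (Corollary \ref{asym}). For every $n\ge25$ we give a network with $\opt(G)<\sqrt n+2n^{1/4}+3$ in which a schedule that allows regret obtains $n-O(\sqrt n)$ decisions of $\N$ (Theorem \ref{sqrt}). Finally, approximating $\opt(G)$ within $(1-\varepsilon)\sqrt n$ is NP-hard for every fixed $\varepsilon\in(0,1)$, and the leading constant $1$ is optimal (Theorem \ref{hard}). The question of \cite{ccw} therefore has a negative answer if the benchmark is the best of all schedules. Unless P${}={}$NP, the same holds if the benchmark is the best regret-proof schedule.

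\section{Regret-proof schedules}\label{sec:alg}
The algorithm of \cite{ccw} enlarges a cut until it has two regret-proof schedules such that the nodes choosing $\Y$ in both form an independent set $T$. Subsection \ref{sec:cuts} recalls this method, with proofs. In Subsection \ref{sec:pref} we add a new way of enlarging the cut, and show that it applies as long as $|T|>\tau^2/4$.

For $S,S'\subseteq V$, let $[S,S']$ be the set of links between $S$ and $S'$, and let $\Gamma(S)$ be the set of nodes with a neighbor in $S$. Let $d(v)$ be the degree of $v$, and let $d_S(v)$ be the number of its neighbors in $S$.

\subsection{Stable cuts}\label{sec:cuts}
A {\em profile} is a map $x:V\to\{+1,-1\}$, where $+1$ stands for $\Y$ and $-1$ for $\N$. Let $\cut(x)$ be the number of links whose ends have different values, and let $h_x(v)=\sum_{u:\,uv\in E}x(u)$. The profile is {\em stable} if every node $v$ satisfies
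\begin{equation}\label{stable}
x(v)=+1\iff h_x(v)\le0.
\end{equation}
A schedule is regret-proof exactly when its outcome is stable. A node for which (\ref{stable}) fails is {\em violating}. To {\em flip} a node is to change its value.

\begin{procedure}\label{realize}
{\em Input}: A profile $x$. {\em Output}: A regret-proof schedule and its outcome, denoted {\normalfont\scshape Realize}$(x)$.
\end{procedure}
\hrule
\begin{enumerate}\itemsep0pt
\item {\bf While} there is a violating node {\bf do} flip it.\label{p1}
\item Set all nodes to be unscheduled.
\item {\bf While} some unscheduled $v$ would choose $x(v)$ if asked now {\bf do} schedule $v$.\label{p3}
\item {\bf If} the set $Z$ of unscheduled nodes is nonempty {\bf then} flip all of $Z$ and go to Step \ref{p1}.\label{p4}
\item Return the schedule and $x$.
\end{enumerate}
\hrule

\begin{lemma}[\cite{ccw}]\label{gain}
Each change of $x$ in Procedure \ref{realize} either increases $\cut(x)$, or keeps $\cut(x)$ fixed and flips a single node $v$ with $h_x(v)=0$ from $-1$ to $+1$. Hence the procedure terminates, and it returns a regret-proof schedule.
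\end{lemma}
\begin{proof}
Flipping $v$ adds $x(v)h_x(v)$ to $\cut(x)$. For a violating node this is positive, unless $x(v)=-1$ and $h_x(v)=0$.

At Step \ref{p4} the profile is stable. For $v\in Z$, let $s(v)$ be the sum of $x$ over the neighbors of $v$ outside $Z$. Since $v$ could not be scheduled, $s(v)>0$ if $x(v)=+1$, and $s(v)\le0$ if $x(v)=-1$. If $x$ were $-1$ on all of $Z$, then $h_x(v)\le s(v)\le0$ for $v\in Z$, contrary to stability. So flipping $Z$ adds $\sum_{v\in Z}x(v)s(v)>0$ to $\cut(x)$. On termination, the stable profile $x$ is the outcome of the schedule.
\end{proof}

\begin{lemma}[\cite{ccw}]\label{balanced}
Let $x$ be stable, let $x'$ be the profile returned by {\normalfont\scshape Realize}$(-x)$, and suppose $\cut(x')=\cut(x)$. Put
\begin{equation}\label{pqt}
P=\{v:x(v)=-1\},\qquad Q=\{v:x'(v)=-1\},\qquad T=V\setminus(P\cup Q).
\end{equation}
Then $P\cap Q=\emptyset$, the set $T$ is independent, and $d_P(w)=d_Q(w)\ge1$ for every $w\in T$. If $T\ne\emptyset$, then $[P,Q]\ne\emptyset$.
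\end{lemma}
\begin{proof}
Since $\cut(-x)=\cut(x')$, Lemma \ref{gain} shows that $x'$ arises from $-x$ by single flips from $-1$ to $+1$. Hence $P\cap Q=\emptyset$, and $T$ is the set of flipped nodes. Let $w\in T$. Its neighbor sum starts at $-h_x(w)\ge0$, rises by $2$ whenever a neighbor is flipped, and is $0$ when $w$ is flipped. Thus $h_x(w)=0$, and no neighbor of $w$ is flipped before $w$. It follows that $T$ is independent and that $d_P(w)=d_Q(w)=d(w)/2>0$.

Finally, let $v\in P$ be a neighbor of $w\in T$. As $x'(v)=x'(w)=+1$ and $x'$ is stable, $v$ has a neighbor in $Q$.
\end{proof}

\subsection{$\N$-preferred schedules}\label{sec:pref}
Let $x,P,Q,T$ be as in Lemma \ref{balanced}, and write $\varphi(j)=\lfloor j^2/4\rfloor$. Only half of the links at each node of $T$ are cut by $x$. We can cut the other half by putting all its neighbors on one side. This damages $[P,Q]$, but the damage is small if the nodes we put on that side form a small cover of $[P,Q]$.

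\paragraph{Exchange.} For $S\subseteq T$, let $K(S)$ be a smallest subset of $P\cup Q$ that contains $\Gamma(S)$ and covers $[P,Q]$. It consists of $\Gamma(S)$ and a minimum cover of the bipartite link set $[P\setminus\Gamma(S),Q\setminus\Gamma(S)]$. By K\"onig's theorem, a minimum cover and a maximum matching of a bipartite graph have the same size, and the former is obtained from the latter in linear time (see \cite{sch}). So $K(S)$ can be computed efficiently.

Define the profile $x_S$ to be $+1$ on $K(S)$ and $-1$ on $(P\cup Q)\setminus K(S)$. Give each $w\in T$ a value that cuts as many of its links as possible.

\begin{lemma}\label{exchange}
$\cut(x_S)\ge\cut(x)+|S|-\varphi(|K(S)|)$.
\end{lemma}
\begin{proof}
By Lemma \ref{balanced}, $\cut(x)=|[P,Q]|+\sum_{w\in T}d(w)/2$. Let $K=K(S)$. Since $K$ covers $[P,Q]$, the profile $x_S$ cuts every link of $[P,Q]$ that does not lie inside $K$. At most $|K\cap P|\,|K\cap Q|\le\varphi(|K|)$ of these links lie inside $K$. At each $w\in T$, the profile $x_S$ cuts at least $d(w)/2$ links. At each $w\in S$ it cuts all $d(w)\ge d(w)/2+1$ links, because $\Gamma(S)\subseteq K$. As $T$ is independent, no link has been counted twice.
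\end{proof}

\paragraph{Test sets.} We would like to take $S=T\setminus C$ for a minimum cover $C$ of $E$, but finding $C$ is NP-hard. A short list of candidates turns out to be enough. Let $D$ be a minimum cover of the bipartite link set $[T,P\cup Q]$. The {\em test sets} are
\[
S^*:=T\setminus D,\qquad T,\qquad\text{and}\qquad T\setminus\{w\}\quad(w\in T\cap D).
\]

\begin{algorithm}\label{alg}
{\em Input}: Network $G$. {\em Output}: A regret-proof schedule for $G$.
\end{algorithm}
\hrule
\begin{enumerate}\itemsep0pt
\item $x\leftarrow$ any profile; $\mu\leftarrow$ the size of any maximal matching of $G$.
\item $(\pi,x)\leftarrow$ {\sc Realize}$(x)$; $(\pi',x')\leftarrow$ {\sc Realize}$(-x)$.\label{a2}
\item {\bf If} $\cut(x')>\cut(x)$ {\bf then} $x\leftarrow x'$ and go to Step \ref{a2}.
\item Define $P,Q,T$ by (\ref{pqt}).
\item {\bf If} $\mu<2\sqrt n$ and some test set $S$ has $|S|>\varphi(|K(S)|)$ {\bf then} $x\leftarrow x_S$ and go to Step \ref{a2}.\label{a5}
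\item Output $\pi$ if $|P|\ge|Q|$, and $\pi'$ otherwise.
\end{enumerate}
\hrule

\medskip
By Lemmas \ref{gain} and \ref{exchange}, every return to Step \ref{a2} comes with a larger cut, so there are at most $m$ returns. The condition $\mu<2\sqrt n$ serves only to save time. We prove the following in Appendix \ref{ap:time}.

\begin{lemma}\label{time}
Algorithm \ref{alg} can be implemented in $O(mn^2)$ time.
\end{lemma}

\paragraph{Performance.} From now on $P,Q,T,D,S^*$ refer to the last round of the algorithm. The first claim is the crown argument familiar from preprocessing for vertex cover \cite{cfj}.

\begin{clm}\label{crown}
$E$ has a cover $C$ with $|C|=\tau$ and $C\cap S^*=\emptyset$.
\end{clm}
\begin{proof}
By K\"onig's theorem, $[T,P\cup Q]$ contains a matching with $|D|$ links. Each of these links has exactly one end in $D$, and every node of $D$ is matched. Since $\Gamma(S^*)\subseteq D\setminus T$, every node of $\Gamma(S^*)$ is matched to a node of $T\setminus D=S^*$.

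Let $C_0$ be a minimum cover of $E$. Then $C=(C_0\setminus S^*)\cup\Gamma(S^*)$ is a cover of $E$ that avoids $S^*$. Each node of $\Gamma(S^*)\setminus C_0$ has its mate in $C_0\cap S^*$, so $|C|\le|C_0|$.
\end{proof}

\begin{clm}\label{small}
$|T|\le\varphi(\tau)$.
\end{clm}
\begin{proof}
If $\mu\ge2\sqrt n$, then $\tau\ge\mu$ gives $\varphi(\tau)\ge n$. So assume that $\mu<2\sqrt n$, and also that $T\ne\emptyset$. Take $C$ from Claim \ref{crown}, and let $t=|C\cap T|$.

The set $C\setminus T$ covers $[P,Q]$, which is nonempty by Lemma \ref{balanced}. If $T\subseteq C$, it follows that $|T|\le\tau-1\le\varphi(\tau)$. We may therefore assume that some node of $T$ lies outside $C$. It has at least two neighbors, all in $C\setminus T$, so $\tau\ge t+2$.

For every $S\subseteq T\setminus C$, the set $C\setminus T$ contains $\Gamma(S)$, and hence $|K(S)|\le\tau-t$. As Step \ref{a5} made no exchange,
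\begin{equation}\label{test}
|S|\le\varphi(\tau-t)\quad\text{for every test set }S\subseteq T\setminus C.
\end{equation}
Suppose that $t\le1$. Since $C\cap T\subseteq D$, the set $T\setminus C$ is a test set. By (\ref{test}), $|T|\le t+\varphi(\tau-t)\le\varphi(\tau)$, where we use $\varphi(\tau)-\varphi(\tau-1)=\lfloor\tau/2\rfloor\ge1$.

Suppose that $t\ge2$, so that $\tau\ge4$. Note that $|D|\le\tau$. If $S^*=\emptyset$, then $|T|\le|D|\le\tau\le\varphi(\tau)$. Otherwise $D\setminus T\supseteq\Gamma(S^*)\ne\emptyset$, and so $|T\cap D|\le\tau-1$. Applying (\ref{test}) to $S^*$ gives
\[
|T|=|S^*|+|T\cap D|\le\varphi(\tau-2)+\tau-1=\varphi(\tau).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
For every connected network with $n\ge2$ nodes, $m$ links and vertex cover number $\tau$, Algorithm~\ref{alg} finds in $O(mn^2)$ time a regret-proof schedule with at least $\frac12\max\{\tau,\,n-\lfloor\tau^2/4\rfloor\}$ decisions of $\N$.
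\end{theorem}
\begin{proof}
The running time is given by Lemma \ref{time}. The output is regret-proof by Lemma \ref{gain}, and it has $\max\{|P|,|Q|\}\ge(n-|T|)/2$ decisions of $\N$. We have $|T|\le n-\tau$ because $T$ is independent, and $|T|\le\lfloor\tau^2/4\rfloor$ by Claim \ref{small}.
\end{proof}

\begin{remark}
The improvement cannot be obtained by a finer analysis of the algorithm of \cite{ccw}. Take sets $P_0,Q_0$ of $k$ nodes each and sets $P_1,Q_1$ of $4k$ nodes each. Add all links between $P_0$ and $Q_1$, and all links between $Q_0$ and $P_1$. For each $i\le k$, add $4k$ nodes adjacent only to the $i$-th node of $P_0$ and the $i$-th node of $Q_0$. Let $T$ consist of these $4k^2$ nodes, and put $P=P_0\cup P_1$ and $Q=Q_0\cup Q_1$.

The orders $Q,P,T$ and $P,Q,T$ are regret-proof. The second outcome arises from the first by swapping the products and then flipping the nodes of $T$, which leaves the cut size unchanged. So the algorithm of \cite{ccw} can stop here, with $5k=O(\sqrt n)$ decisions of $\N$. Since $\tau\le2k\le\sqrt n$, Theorem \ref{main} guarantees $3n/8$.
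\end{remark}

\section{Tightness}\label{sec:tight}
We now construct networks in which regret-proof schedules have few $\N$ decisions. Two consequences of (\ref{stable}) are used repeatedly. In a stable profile, nodes with the same neighborhood have the same value. Also, a node of degree two has value $-1$ exactly when both its neighbors have value $+1$. To {\em join} two node sets is to add all links between them.

\subsection{Amplifiers}
Let $b,k\ge1$, and let $H$ be a bipartite graph with sides $U,U'$ of $k$ nodes each. An {\em amplifier} consists of $H$ and the following further nodes.
\begin{itemize}\itemsep0pt
\item For each link $uu'$ of $H$, there is an {\em apex} adjacent to $u$ and $u'$.
\item There are two sets $R,R'$ of $b$ {\em relays} each. Every node of $U$ is linked to exactly one relay in $R$, and every node of $U'$ to exactly one relay in $R'$. These links are spread over the relays as evenly as possible.
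\item There are two {\em control sets} $X,X'$ of more than $b$ nodes each. The set $X$ is joined to $R$, and $X'$ to $R'$.
\end{itemize}
When an amplifier is part of a network, we require that the apexes and the nodes of $U\cup U'$ have no other links. We also require that each relay has at most $b$ neighbors outside its control set.

\begin{lemma}\label{amp}
Suppose that a stable profile is $-1$ on all of one control set and $+1$ on all of the other. Then every apex has value $+1$, and exactly $k+b$ nodes of $U\cup U'\cup R\cup R'$ have value $-1$.
\end{lemma}
\begin{proof}
By symmetry, let the profile $x$ be $-1$ on $X$ and $+1$ on $X'$. A control set is a strict majority of the neighbors of each of its relays. So $x$ is $+1$ on $R$ and $-1$ on $R'$.

Suppose that $x(u)=+1$ for some $u\in U$. For each link $uu'$ of $H$, the apex of $uu'$ then has value $-x(u')$, so these two neighbors of $u$ cancel. Only the relay of $u$ remains. Thus $h_x(u)=1$, contradicting (\ref{stable}). Hence $x$ is $-1$ on $U$, and every apex has value $+1$. For $u'\in U'$, its neighbors in $U$ now cancel its apexes, so $h_x(u')=-1$ and $x(u')=+1$. The nodes of value $-1$ are those of $U\cup R'$.
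\end{proof}

A {\em core} is an amplifier with $|X|=|X'|=b+1$ in which $X$ is joined to $X'$, and whose control sets have no further links. If $H$ has $j$ links, the core has $2k+4b+2+j$ nodes. It is connected.

\begin{lemma}\label{core}
In a network containing a core, every stable profile is $-1$ on exactly $k+2b+1$ nodes of the core.
\end{lemma}
\begin{proof}
All nodes of $X$ have the neighborhood $X'\cup R$, and all nodes of $X'$ have the neighborhood $X\cup R'$. So the profile is constant on each control set. Since $|X'|>|R|$, the two values are opposite. Now apply Lemma \ref{amp}.
\end{proof}

\begin{theorem}\label{sqrt}
For every $n\ge25$ there is a connected network with $n$ nodes in which every stable profile, and hence every regret-proof schedule, has fewer than $\sqrt n+2n^{1/4}+3$ decisions of $\N$. The same network has a schedule with $n-O(\sqrt n)$ decisions of $\N$.
\end{theorem}
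\begin{proof}
Let $k=\lfloor\sqrt n\rfloor\ge5$, $b=\lceil\sqrt k\rceil$ and $j=n-2k-4b-2$. From $k^2\le n\le k^2+2k$ and $b\le(k+1)/2$ we get $0<k^2-4k-4\le j\le k^2$. As $k\le b^2$, there is a core with these parameters, and it has $n$ nodes. By Lemma \ref{core}, each of its stable profiles has $k+2b+1<\sqrt n+2n^{1/4}+3$ decisions of $\N$. If we schedule $U$ first and the apexes next, then $U$ chooses $\Y$ and all $j$ apexes choose $\N$.
\end{proof}

\subsection{When the vertex cover number is prescribed}
To reach every pair $(n,\tau)$, we attach to the core a piece in which at most about half of the nodes can choose $\N$. For $r\ge1$ and $L\ge0$, an {\em $(r,L)$-tail} consists of a clique on nodes $z,z_1,\ldots,z_r$, together with $L$ pendant nodes spread as evenly as possible over $z_1,\ldots,z_r$. At most one link leaves the tail, and if there is one, it is incident with $z$.

\begin{lemma}\label{tail}
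Every regret-proof schedule has at most $\frac{r+L}2+\frac{2L}r+\min\{r,L\}+1$ decisions of $\N$ in an $(r,L)$-tail.
\end{lemma}
\begin{proof}
Suppose that $y$ clique nodes choose $\Y$ and $p=r+1-y$ choose $\N$. A clique node has at most $L/r+1$ neighbors outside the clique. If $p\ge1$, then stability at a clique node choosing $\N$ gives $1\le y-(p-1)+L/r+1$. So in any case $p\le r/2+L/(2r)+1$.

If $y\ge1$, consider the last clique node to choose $\Y$, at the moment of her decision. Those of her pendant neighbors who have already decided chose $\Y$. She therefore sees at least $y-1$ decisions of $\Y$ and at most $p+1$ decisions of $\N$. Thus $y-1\le p+1$, and in any case $y\le(r+3)/2$.

In the stable outcome, a pendant node holds $\N$ only if its neighbor holds $\Y$. The number of such nodes is at most
\[
y\lfloor L/r\rfloor+(L\bmod r)\le\frac L2+\frac{3L}{2r}+\min\{r,L\}.
\]
Adding the bound on $p$ proves the lemma.
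\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $c$ such that, for all integers $1\le\tau<n$,
\[
f(n,\tau)\le\Big(\frac12+\frac c{\sqrt\tau}\Big)\max\Big\{\tau,\ n-\frac{\tau^2}4+c\,\tau^{3/2}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $\alpha=n-\tau$ and $b=\lceil\sqrt\tau\rceil$. A $(\tau,\alpha-1)$-tail by itself is a network with $n$ nodes and vertex cover number $\tau$. If $\tau<25$, the claimed bound is at least $n$ for $c\ge3$. If $\alpha\le2b+2$, then Lemma \ref{tail} applied to this network gives $f(n,\tau)\le\tau/2+O(\sqrt\tau)$. So assume that $\tau\ge25$ and $a:=\alpha-2b-2\ge1$. Define
\[
k_0=\Big\lfloor\frac{\tau-3b-1}2\Big\rfloor,\quad k=\min\{k_0,a\},\quad j=\min\{k^2,a\},\quad r=\tau-2k-2b-1,\quad L=a-j.
\]
Then $1\le k\le j\le k^2$, $r\ge b$ and $L\ge0$.

Take a core in which $H$ has $j$ links and contains a perfect matching. Add an $(r,L)$-tail, and link its node $z$ to one relay in $R'$. This extra link is permitted, because $k\le\tau/2\le b(b-1)$ and so each relay has at most $b-1$ neighbors in $U\cup U'$. The resulting graph $G$ is connected and has $(2k+2b+1+r)+(2b+2+j+L)=\tau+\alpha=n$ nodes.

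The set $U\cup U'\cup X\cup R'\cup\{z_1,\ldots,z_r\}$ covers all links of $G$ and has size $2k+2b+1+r=\tau$. No cover is smaller, since $G$ contains the following node-disjoint subgraphs: $k$ triangles, a matching of $2b+1$ links on $X\cup X'\cup R\cup R'$, and a clique on $r+1$ nodes. Hence $G$ has vertex cover number $\tau$.

If $L>0$, then $j=k^2<a$, which forces $k=k_0$. In that case $r\le b+1$ and
\begin{equation}\label{load}
\tau+L\le n-k_0^2\le n-\tau^2/4+O(\tau^{3/2}).
\end{equation}
In particular $\min\{r,L\}\le b+1$, whether or not $L=0$. Lemmas \ref{core} and \ref{tail} now give
\[
\opt(G)\le k+2b+1+\frac{r+L}2+\frac{2L}b+b+2\le\frac{\tau+L}2+\frac{2L}b+2b+3\le\Big(\frac12+O\Big(\frac1{\sqrt\tau}\Big)\Big)(\tau+L).
\]
The theorem follows directly if $L=0$, and from (\ref{load}) if $L>0$.
\end{proof}

\begin{corollary}\label{asym}
If $\tau\to\infty$ and $|\tau-2\sqrt n|/n^{1/4}\to\infty$, then $f(n,\tau)=(1+o(1))\,g(n,\tau)$.
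\end{corollary}
\begin{proof}
Let $\Delta=n-\tau^2/4=(2\sqrt n-\tau)(2\sqrt n+\tau)/4$. The ratio $|\Delta|/\tau^{3/2}$ is at least $|\tau-2\sqrt n|/(16n^{1/4})$ if $\tau\le4\sqrt n$, and at least $3\sqrt\tau/16$ otherwise. So it tends to infinity, and $\max\{\tau,\Delta+c\tau^{3/2}\}=(1+o(1))\max\{\tau,\Delta\}$. Now combine Theorems \ref{main} and \ref{upper}.
\end{proof}

\section{Maximization}
By Theorem \ref{sqrt}, regret-proof schedules cannot compete with unrestricted ones. One may still try to compete with $\opt(G)$. Call an algorithm a {\em $\rho$-approximation} if it always outputs a regret-proof schedule with at least $\opt(G)/\rho$ decisions of $\N$. Since $\opt(G)\le n$, bound (\ref{old}) shows that Algorithm \ref{alg}, like the algorithm of \cite{ccw}, is a $(\sqrt{n+1}+1)$-approximation.

Unless P${}={}$NP, not even the leading constant of this ratio can be improved. The proof, given in Appendix \ref{ap:hard}, uses an amplifier whose control sets can agree only if a given formula is satisfiable.

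\begin{theorem}\label{hard}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish connected networks with $\opt(G)\ge(1-\varepsilon)n$ from those with $\opt(G)\le(1+\varepsilon)\sqrt n$. Consequently, unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(1-\delta)\sqrt n$-approximation for any fixed $\delta\in(0,1)$.
\end{theorem}

\section{Conclusion}
We have strengthened the guarantee for regret-proof schedules promoting $\N$, at no cost in the order of the running time. As $\tau$ grows, the new guarantee falls from about $n/2$ to about $\sqrt n$, which it reaches near $\tau=2\sqrt n$, and it then rises as $\tau/2$. It is asymptotically exact under the conditions of Corollary \ref{asym}. Unless P${}={}$NP, the best approximation ratio achievable in polynomial time is $(1+o(1))\sqrt n$.

We have not determined the asymptotics of $f(n,\tau)$ for bounded $\tau$, or throughout the window $\tau=2\sqrt n+O(n^{1/4})$. In particular, the minimum of $\opt(G)$ over networks with $n\ge25$ nodes lies between $\sqrt{n+1}-1$ and $\sqrt n+2n^{1/4}+3$, and its second-order term remains open.

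\appendix
\section*{APPENDIX}
\section{Proof of Theorem \ref{hard}}\label{ap:hard}
We reduce from 3SAT. Consider a formula with $p$ variables and $q\ge2$ clauses, in which each clause has three literals on distinct variables and each variable occurs. We let a stable profile evaluate the formula by making the influence of successive layers decrease. This device is standard for locally optimal cuts in weighted graphs (see, e.g., \cite{sy}). Here the role of weights is played by the sizes of {\em blocks}, which are sets of nodes with a common neighborhood.

\paragraph{Construction.} Let
\[
\sigma=(2p+4)(q+1)+2q,\qquad b=\lceil3/\varepsilon\rceil\,\sigma,\qquad M=b+1,\qquad W=(q+1)M.
\]
\begin{itemize}\itemsep0pt
\item For each of the $2p$ literals $\lambda$, create a block $B_\lambda$ of $W$ nodes. Join $B_\lambda$ to $B_{\neg\lambda}$.
\item Create blocks $Z,Z'$ of $2W$ nodes each, and join them.
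\item For $i=1,\ldots,q$, create a block $C_i$ of $M$ nodes. Join it to $Z$ and to the blocks of the three literals of the $i$-th clause.
\item Create a block $X'$ of $(q-1)M$ nodes, and join it to $Z'$.
\item Create a block $X$ of $M$ nodes, and join it to $X'$ and to all of $C_1,\ldots,C_q$.
\item Add an amplifier with control sets $X,X'$, with $b$ relays on each side, with $k=b^2$, and with $H$ complete bipartite.
\end{itemize}
The resulting network $G$ is connected. Its blocks contain $\sigma M$ nodes in total, so $n=\sigma M+2b+2b^2+b^4$, which is polynomial in the size of the formula. We have
\begin{equation}\label{sizes}
\sigma M+b\le3\sigma b\le\varepsilon b^2,\qquad\text{and hence}\qquad b^4\le n\le b^4+4b^2.
\end{equation}
If a profile $x$ is constant on a block $B$, we write $x(B)$ for its value there.

\begin{clm}\label{circuit}
Let $x$ be constant on each block. Then no block contains a violating node if and only if, for all $\lambda$ and $i$,
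\begin{gather}
x(B_{\neg\lambda})=-x(B_\lambda),\qquad x(Z')=-x(Z),\qquad x(X')=-x(Z'),\label{e1}\\
x(C_i)=-\sgn\Big(2x(Z)+\sum_{\lambda\text{ in clause }i}x(B_\lambda)\Big),\label{e2}\\
x(X)=-\sgn\Big((q-1)x(X')+\sum_{i=1}^qx(C_i)\Big).\label{e3}
\end{gather}
\end{clm}
\begin{proof}
For a node $v$ in a block, split $h_x(v)$ into a main term and a remainder as follows.
\begin{center}
\begin{tabular}{llll}
Block of $v$ & Main term comes from & Its absolute value & Absolute value of remainder\\\hline
$B_\lambda$ & $B_{\neg\lambda}$ & $W$ & $\le qM$\\
$Z$ & $Z'$ & $2W$ & $\le qM$\\
$Z'$ & $Z$ & $2W$ & $\le(q-1)M$\\
$X'$ & $Z'$ & $2W$ & $\le M+b$\\
$C_i$ & $Z$ and three literal blocks & an odd multiple of $W$ & $\le M$\\
$X$ & $X',C_1,\ldots,C_q$ & an odd multiple of $M$ & $\le b$
\end{tabular}
\end{center}
In each row the main term is strictly larger in absolute value than the remainder. So $v$ satisfies (\ref{stable}) exactly when $x(v)$ is opposite in sign to the main term. These are the stated equations.
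\end{proof}

\paragraph{Schedule.} We first turn a satisfying assignment into a schedule.

\begin{lemma}\label{yes}
If the formula is satisfiable, then $\opt(G)\ge(1-\varepsilon)n$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment, and schedule the following groups in turn.
\begin{enumerate}\itemsep0pt
\item $Z$ and the blocks of the true literals. They form an independent set and choose $\Y$.
\item $Z'$ and the blocks of the false literals. They choose $\N$.
\item The clause blocks. Each of their nodes sees at least $3W$ decisions of $\Y$ and at most $2W$ of $\N$, and chooses $\N$.
\item $X'$. It sees only $Z'$, and chooses $\Y$.
\item $X$. It sees $(q-1)M$ decisions of $\Y$ and $qM$ of $\N$, and chooses $\Y$.
\item The relays, which choose $\N$; then $U$, which chooses $\Y$; then the apexes, which choose $\N$.
\item $U'$. Each of its nodes sees $k$ decisions of $\Y$ and $k+1$ of $\N$, and chooses $\Y$.
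\end{enumerate}
The outcome $x$ satisfies (\ref{e1})--(\ref{e3}), so no block contains a violating node. Relays and apexes have $h_x>0$, and the nodes of $U\cup U'$ have $h_x=-1$. Thus the schedule is regret-proof. All $b^4$ apexes choose $\N$, and (\ref{sizes}) gives $b^4\ge(1-4/b^2)n\ge(1-\varepsilon)n$.
\end{proof}

\paragraph{Assignment.} Conversely, every stable profile encodes a truth assignment.

\begin{lemma}\label{no}
If the formula is unsatisfiable, then $\opt(G)\le(1+\varepsilon)\sqrt n$.
\end{lemma}
\begin{proof}
A stable profile $x$ is constant on each block, so it satisfies (\ref{e1})--(\ref{e3}). Let $z=x(Z)$, and declare a literal $\lambda$ true if $x(B_\lambda)=z$. By (\ref{e1}) this is a truth assignment, and $x(X')=z$. By (\ref{e2}), $x(C_i)=-z$ if the $i$-th clause is satisfied, and $x(C_i)=z$ otherwise.

Let $u\ge1$ be the number of unsatisfied clauses. The argument of $\sgn$ in (\ref{e3}) equals $(2u-1)z$, so $x(X)=-z=-x(X')$. By Lemma \ref{amp} and (\ref{sizes}), the number of nodes with value $-1$ is at most $\sigma M+b+b^2\le(1+\varepsilon)b^2\le(1+\varepsilon)\sqrt n$.
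\end{proof}

Lemmas \ref{yes} and \ref{no} prove the first assertion of Theorem \ref{hard}. Given $\delta$, choose $\varepsilon$ with $(1-\varepsilon)/(1-\delta)>1+\varepsilon$. A $(1-\delta)\sqrt n$-approximation then obtains more than $(1+\varepsilon)\sqrt n$ decisions of $\N$ on $G$ if and only if the formula is satisfiable. This proves the second assertion.\qed

\section{Time complexity in Theorem \ref{main}}\label{ap:time}
We prove Lemma \ref{time} by bounding the cost of Steps \ref{a2} and \ref{a5} of Algorithm \ref{alg}. The other steps take $O(n^2)$ time in each of the at most $m+1$ rounds.

\paragraph{Calls of Procedure \ref{realize}.} Consider a call that increases the cut by $s$ in total. By Lemma \ref{gain}, it makes at most $s$ changes that increase the cut, and at most $n$ other changes in a row. It therefore makes $O((s+1)n)$ single flips, and executes Steps \ref{p3} and \ref{p4} of the procedure at most $s+1$ times.

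We maintain, for each node, the sum of $x$ over its neighbors and the sum over its scheduled neighbors. Then finding and flipping one node, or finding and scheduling one node, takes $O(n)$ time. Recomputing all the sums takes $O(n^2)$ time. So the call costs $O((s+1)n^2)$. There are at most $2(m+1)$ calls, and their values of $s$ add up to at most $m$. Together they cost $O(mn^2)$.

\paragraph{Exchanges.} The test sets are examined only if $\mu<2\sqrt n$. In that case the ends of the maximal matching form a cover $A$ of $E$ with $|A|<4\sqrt n$. In particular $m=O(n^{3/2})$.

A minimum cover of any bipartite subgraph $F$ of $G$ can now be found in $O(n^{3/2})$ time. For each $v\in A$, mark $2|A|$ links of $F$ at $v$, or all of them if there are fewer. Only $O(n)$ links are marked. A matching of $F$ meets at most $2|A|$ nodes. If it uses an unmarked link $vu$ with $v\in A$, then some marked link at $v$ leads to an unmatched node and can replace $vu$. So the marked links contain a maximum matching of $F$. We find one by $O(\sqrt n)$ augmentations of cost $O(n)$ each, and convert it into a minimum cover of $F$ in $O(m+n)$ time.

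We need one such computation for $D$, and one for each of the at most $|D|+2=O(\sqrt n)$ test sets. Hence Step \ref{a5} costs $O(n^2)$ per round, and $O(mn^2)$ in total.\qed

\end{document}
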